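# Which Negative Regrets Can an Online Learner Guarantee? The Exact Profit from Changes of Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Lin and Lin asked when and how an online learner can have negative regret, which for a prediction market maker means a profit in every outcome. They proposed sufficient conditions, including frequent changes of a strong leader. We give a condition that is necessary and sufficient. Take any rule that awards a nonnegative credit in each round according to the standings of the near-leaders before and after that round. On a polytope, a learner can beat the best fixed decision by the total credit, up to $o(T)$, if and only if on every face the credit is bounded by the Bregman divergence of a cost function. The same condition characterizes the profits available to arbitrarily deep market makers with bounded loss and no arbitrage.

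We also determine, for every compact convex decision set, the largest $c$ such that some learner always has regret at most $-c$ times the regret of Follow the Leader, plus $o(T)$. It is the infimum of the Minkowski symmetries of the faces. It equals $1/(N-1)$ for $N$ experts and $1$ for Euclidean balls and zonotopes. In contrast, no positive fraction of the negative regret of Be the Leader can be guaranteed on a polytope, and an integral test shows which parts of it can. None of these results assumes predictable losses.

## 1 Introduction

The operator of a prediction market takes the other side of every bet. The standard design sets prices by a convex cost function, which bounds the operator's loss [2]. It cannot secure a profit, since some outcome always pays out at least as much as was collected. Online learning has the same limitation. These market makers correspond to Follow the Regularized Leader (FTRL), whose regret with a fixed regularizer is never negative [14].

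Chen, Lu, Lin and Lin [7] asked which patterns of losses, or trades, allow one to do better. They observed that frequent changes of a strong leader make the regret of the clairvoyant Be the Leader very negative. They then sought to transfer this gain to a real learner by predicting the next loss.

A learner can always be tailored to one sequence. We therefore study guarantees of the form

$$\mathrm{Reg}_T\le-\Psi_T+o(T)\quad\text{on every bounded loss sequence,}$$

where $\Psi_T\ge0$ measures how much of a pattern the sequence contains. Such a learner is no-regret everywhere and profits when the pattern is frequent. *Which $\Psi_T$ are possible?*

An example shows that prediction is not needed. With $N$ experts, exponential weights always puts mass at least $1/N$ on the current leader. Remove mass $1/N$ from the leader and renormalize. The new learner has regret at most $O(\sqrt{T\ln N})$ minus $1/(N-1)$ times the regret of Follow the Leader (FTL). We show that this factor is optimal, find its counterpart for every decision set, and prove that contrarian strategies account for all guarantees in a large class.

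### 1.1 Our Results

**When and how (Theorem 5).** Let the decision set be a polytope. Let $\Psi_T$ be a sum of nonnegative credits, each determined by the standings of the near-leaders before and after one round. No continuity, symmetry or convexity is assumed. The guarantee is possible exactly when, on each face, the credit is bounded by the Bregman divergence of a cost function with prices in that face.

The learner that collects the credit follows the regularized *loser* within faces containing all near-leaders. For any $\varepsilon>0$, it collects $(1-\varepsilon)\Psi_T$ with remainder $O(1+\sqrt{D_T})$, where $D_T$ is the deviation of the losses. It also yields market makers of any prescribed depth.

**The exact profit from changes of leaders (Theorem 8).** For every compact convex set $\mathcal K\subset\mathbb R^d$, the guarantee

$$\mathrm{Reg}_T\le-c\,\mathrm{Reg}_T(\mathrm{FTL})+o(T)$$

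is possible if and only if $c\le\sigma(\mathcal K)$. Here $\sigma(\mathcal K)\in[1/d,1]$ is the infimum of the Minkowski symmetries of the faces of $\mathcal K$. Thus one learner has linear negative regret whenever FTL has linear regret.

**Which margin pays (Theorems 9 and 10).** A change of leader has two margins. The new leader trailed by $a$ before the round, and the old leader trails by $b$ after it. On a polytope, a positively homogeneous credit $f(a,b)$ can be collected exactly when $f(a,b)\le\sigma(\mathcal K)b$. Be the Leader gains $a$, so no fixed fraction of its gain can be collected. For nondecreasing $f$, some multiple of $f(a)$ can be collected exactly when $\int_0^\infty f(a)a^{-2}\,da<\infty$.

**Experts (Theorem 11 and Corollary 12).** An efficient learner gains $\delta k/(N-1)$ from $k$ changes of a $\delta$-strong leader, with a remainder that does not involve $k$. The coefficient is optimal.

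### 1.2 Related Work

The closest work is [7]. Its Theorem 3 has a term $-\delta k$ under a hypothesis on the *regularized* leaders, which depend on the learning rate. It gives no converse. For the actual leaders, Corollary 12 shows that the right term is $-\delta k/(N-1)$.

Gofer and Mansour [14] and Guzmán, Mehta and Mortazavi [16] limit the negative regret of FTRL. FlipFlop [10] and SMART [3] have regret within a constant factor of the smaller of FTL's regret and a worst-case bound. Those guarantees are nonnegative and help when FTL does well. Ours help when it does badly. Tracking and interval bounds [17, 25] can give negative regret, but they charge for each switch. For $k$ changes of a strong leader, their worst-case guarantee is $-\delta k+\tilde O(\sqrt{kT})$. Other improvements on no-regret performance use curved losses [24] or anticipation in continuous time [1].

Cover [9] characterized achievable bounds in binary prediction, and Foster, Rakhlin and Sridharan [13] related general bounds to martingale inequalities and potential functions. Our criterion is in this tradition, but it involves only one time-independent convex function per face.

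That a contrarian strategy earns a divergence is a basic idea of stochastic portfolio theory [11]; see also [6]. Pal and Wong [21] proved that memoryless portfolios with bounded downside and unbounded upside relative to the market are generated by concave functions. Lemma 2 is an analogue for arbitrary learners. Our benchmark is the best decision in hindsight, which creates a condition on every face and requires the strategies for different faces to be combined. Extrapolating one strategy through another is the mirror-portfolio idea of [12].

The market makers of [20, 18] earn profits through spreads or markups. Ours have no spread and keep prices inside the price space. Nueve et al. [19] mix cost functions for a different purpose, namely to adapt liquidity.

## 2 Preliminaries

### 2.1 Learners and Market Makers

The decision set $\mathcal K\subset\mathbb R^d$ is compact and convex, has more than one point, and is scaled to lie in the Euclidean unit ball. In round $t$ the learner picks $x_t\in\mathcal K$ and then sees a loss vector $\ell_t$. Put $L_t=\sum_{s\le t}\ell_s$ and

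$$\Phi(L)=\min_{x\in\mathcal K}\langle L,x\rangle,\qquad g_L(x)=\langle L,x\rangle-\Phi(L),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\langle\ell_t,x_t\rangle-\Phi(L_T).$$

We call $g_L(x)$ the *gap* of $x$. It is 2-Lipschitz in $L$. We write $\mathrm{Reg}_T(z)$ for the regret of another algorithm $z$. A *face* is the set of minimizers over $\mathcal K$ of some $\langle\theta,\cdot\rangle$, and we say that $\theta$ *exposes* it. The set $\mathcal K$ itself is a face. For a face $F$, let $\Phi_F(L)=\min_{x\in F}\langle L,x\rangle$.

In a market, $\mathcal K$ is the convex hull of the payoff vectors. In round $t$ the maker announces a convex differentiable payment function $P_t$, with $P_t(0)=0$ and all gradients in $\mathcal K$. A trader buys a bundle $p_t$ for $P_t(p_t)$. The profit in the worst outcome is

$$\mathrm{Profit}_T=\sum_tP_t(p_t)-\max_{x\in\mathcal K}\Big\langle\sum_tp_t,x\Big\rangle.$$

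The maker is *arbitrage-free* if any consecutive trades with total bundle $q$ cost at least $\Phi(q)$. It has *depth* $\lambda$ if always $P_t(p)\le\langle\nabla P_t(0),p\rangle+\|p\|^2/\lambda$. In that case, setting $\ell_t=-p_t$ and $x_t=\nabla P_t(0)$ gives

$$-\mathrm{Reg}_T\le\mathrm{Profit}_T\le-\mathrm{Reg}_T+\sum_t\|p_t\|^2/\lambda.\tag{1}$$

Our algorithms are deterministic. Our lower bounds also hold for randomized learners, in expectation.

### 2.2 Leaders and Credits

FTL plays a minimizer $z_t$ of $\langle L_{t-1},\cdot\rangle$, and Be the Leader (BTL) plays $z_{t+1}$. On a polytope, ties are broken by a fixed order of the vertices unless we say otherwise. The *margins* of round $t$ are

$$a_t=g_{L_{t-1}}(z_{t+1}),\qquad b_t=g_{L_t}(z_t).$$

Since $\Phi(L_t)-\Phi(L_{t-1})=\langle\ell_t,z_t\rangle-b_t=\langle\ell_t,z_{t+1}\rangle+a_t$, we have

$$\mathrm{Reg}_T(\mathrm{FTL})=\sum_tb_t,\qquad\mathrm{Reg}_T(\mathrm{BTL})=-\sum_ta_t.$$

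**Definition 1.** A *credit* is a function $\psi:\mathbb R^d\times\mathbb R^d\to[0,\infty)$. Write $\psi_t=\psi(L_{t-1},L_t)$ and $\Psi_T=\sum_{t\le T}\psi_t$. The credit is *attainable* if, for every $G>0$, some learner guarantees $\mathrm{Reg}_T\le-\Psi_T+o(T)$ uniformly over sequences with $\|\ell_t\|\le G$. The learner may know $T$.

**Definition 2.** Let $\mathcal K$ be a polytope and $\Gamma\ge0$. A vertex $v$ is a *contender* of the step $(L,L')$ if $\min\{g_L(v),g_{L'}(v)\}\le\Gamma$. A credit is *local*, with range $\Gamma$, if its value is determined by the triples $(v,g_L(v),g_{L'}(v))$ of the contenders.

For example, every nonnegative function of the margins is local with range $0$.

A local credit can be restricted to a face $F$, exposed by $\theta$. Define

$$\psi_F(u,u')=\psi(u+\rho\theta,\;u'+\rho'\theta)\quad\text{for all sufficiently large }\rho,\rho'.$$

For such $\rho,\rho'$, no vertex outside $F$ is a contender. A vertex $v\in F$ has gaps $\langle u,v\rangle-\Phi_F(u)$ and $\langle u',v\rangle-\Phi_F(u')$. So $\psi_F$ is well defined, and

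$$\psi(L,L')=\psi_F(L,L')\quad\text{if }F\text{ contains all contenders of }(L,L').\tag{2}$$

### 2.3 Predictable Sequences

As in [8, 22], the learner may use a guess $M_t$ of $\ell_t$ with $\|M_t\|\le G$, such as $\ell_{t-1}$. The *deviation* is $D_T=\sum_{t\le T}\|\ell_t-M_t\|^2\le4G^2T$. We use the following standard estimate.

**Lemma 1.** *Let $R$ be continuous and $\beta$-strongly convex on a compact convex set, for a norm with dual $\|\cdot\|_*$. Let $W(Y)=\min_w\{\langle w,Y\rangle+R(w)\}$, and let $w$ be the minimizer at $Y+m$. Then, for every $y$,*

$$\langle w,y\rangle\le W(Y+y)-W(Y)+\|y-m\|_*^2/(2\beta).$$

*Proof.* The function $W$ is concave and $(1/\beta)$-smooth, with $\nabla W(Y+m)=w$. Concavity gives $\langle w,m\rangle\le W(Y+m)-W(Y)$. Smoothness gives $\langle w,y-m\rangle\le W(Y+y)-W(Y+m)+\|y-m\|_*^2/(2\beta)$. Add the two. ∎

## 3 Following the Regularized Loser on Faces

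In this section $\mathcal K$ is a polytope and $\psi$ is local with range $\Gamma$.

### 3.1 Condition: A Cost Function on Every Face

A *cost function on $F$* is a convex function $C:\mathbb R^d\to\mathbb R$ with $C(0)=0$, together with a chosen subgradient $\nabla C(u)\in F$ at every $u$. Its Bregman divergence is

$$\mathcal B_C(u',u)=C(u')-C(u)-\langle\nabla C(u),u'-u\rangle.$$

The point $\nabla C(L)$ *maximizes* $\langle L,x\rangle-C^*(x)$ over $F$, where $C^*$ is the convex conjugate. It is thus a regularized loser. The subgradient inequality at $u'$ gives

$$C(u')-C(u)\le\max_{x\in F}\langle u'-u,x\rangle.\tag{3}$$

**Lemma 2.** *If $\psi$ is attainable, then every face $F$ has a cost function $C_F$ with $\psi_F(u,u')\le\mathcal B_{C_F}(u',u)$ for all $u,u'$.*

*Proof.* Let $\theta$ expose $F$, and fix a finite set $U\subset\mathbb R^d$ containing $0$. Consider the linear program that minimizes $\kappa$ over $c_u\in\mathbb R$ and $y_u\in F$, subject to

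$$\psi_F(u,u')+\langle y_u,u'-u\rangle-c_{u'}+c_u\le\kappa\qquad(u,u'\in U).\tag{4}$$

Taking $u=u'$ shows that the optimum $\kappa$ is nonnegative. We claim that it is zero.

By duality, there is a distribution $\pi$ on $U\times U$ with equal marginals such that

$$\mathbb E_\pi[\psi_F(u,u')+\Phi_F(\mu(u))]=\kappa,\qquad\text{where }\mu(u)=\mathbb E_\pi[u'-u\mid u].$$

Let $u_1,u_2,\dots$ be the stationary Markov chain whose consecutive pairs have law $\pi$. Define the losses by $L_t=t\rho\theta+u_t$ for $t\ge1$. They are bounded independently of $T$. Since $U$ is finite and $\mathcal K$ is a polytope, we can choose $\rho$ so large that

- $\psi_t=\psi_F(u_{t-1},u_t)$ for all $t\ge2$, and
- $\Phi(\rho\theta+\mu(u))=\rho\Phi(\theta)+\Phi_F(\mu(u))$ at every state $u$ of the chain.

For $t\ge2$, the mean of $\ell_t$ given the past is $\rho\theta+\mu(u_{t-1})$. Hence every learner has $\mathbb E[\langle\ell_t,x_t\rangle+\psi_t]\ge\rho\Phi(\theta)+\kappa$. Also $\Phi(L_T)=T\rho\Phi(\theta)+O(1)$. So $\mathbb E[\mathrm{Reg}_T+\Psi_T]\ge\kappa T-O(1)$, and attainability forces $\kappa=0$.

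Normalize an optimal solution so that $c_0=0$. The constraints for $(0,u)$ and $(u,0)$ give $|c_u|\le\|u\|$. Now regard (4), with $\kappa=0$ and all $u,u'\in\mathbb R^d$, as a family of closed conditions on the compact space

$$\prod_{u\in\mathbb R^d}\big([-\|u\|,\|u\|]\times F\big).$$

Every finite subfamily has a solution, so the whole family does. Set $C_F(u)=c_u$ and $\nabla C_F(u)=y_u$. Since $\psi_F\ge0$, the function $C_F$ is the pointwise maximum of the affine functions $c_u+\langle y_u,\cdot-u\rangle$. It is therefore a cost function, and (4) is the required bound. ∎

### 3.2 Combining the Faces

For the converse, suppose that such functions $C_F$ are given. Call $C_F$ *centered* if $C_F(u)\ge\langle u,m_F\rangle$ for all $u$, for some $m_F$ in the relative interior of $F$. In this subsection we assume that every $C_F$ is centered.

By (2), the strategy $\nabla C_F$ earns the credit while $F$ contains all contenders. We treat the faces as experts and favor larger faces strongly enough that only such faces receive weight.

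For a vertex $v\notin F$, let $F\vee v$ be the smallest face containing $F$ and $v$. The average of $v$ and the vertices of $F$ lies in no proper face of $F\vee v$. It is therefore a convex combination of all vertices of $F\vee v$ with positive weights. Likewise, $m_F$ is a convex combination of all vertices of $F$ with positive weights. There are finitely many pairs $(F,v)$, so some constant $A$ satisfies

$$\max_{F\vee v}g\le A\,\big(g(m_F)+g(v)\big)\tag{5}$$

for all these pairs and all affine functions $g$ that are nonnegative on $\mathcal K$.

Put $r_0=0$ and $r_{k+1}=(A+1)(r_k+2)$. Let $n$ be the number of faces. For distributions $w$ over the faces and $Y\in\mathbb R^n$, define

$$R(w)=\tfrac12\|w\|^2+\sum_Fw_F(r_d-r_{\dim F}),\qquad W_\beta(Y)=\min_w\{\langle w,Y\rangle+\beta R(w)\}.$$

Let $w_\beta(Y)$ be the minimizer, and let $Y(L)=(C_F(L))_F$. We have $R\ge0$, and $C_{\{v\}}(L)=\langle L,v\rangle$ for each vertex $v$. Thus $W_\beta$ is nondecreasing in $\beta$, and

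$$W_\beta(Y(0))\ge0,\qquad W_\beta(Y(L))\le\Phi(L)+\beta(r_d+1).\tag{6}$$

> **Algorithm 1: Follow the Regularized Loser on Faces.** In round $t$:
> 1. Let $X_t$ be the $n\times d$ matrix with rows $\nabla C_F(L_{t-1})$.
> 2. Set $\beta_t=\Gamma+2G+\sqrt{D_{t-1}}$.
> 3. Play $x_t=X_t^\top w_{\beta_t}\big(Y(L_{t-1})+X_tM_t\big)$.

**Lemma 3.** *Every face in the support of $w_\beta(Y(L))$ contains all vertices $v$ with $g_L(v)\le\beta$.*

*Proof.* For a face $H$, put $y_H=C_H(L)-\Phi(L)$. Centering and (3) give

$$0\le g_L(m_H)\le y_H\le\max_Hg_L.$$

Let $F$ have positive weight and dimension $k$. First-order optimality of $w_\beta$ implies, for every face $H$,

$$y_F-\beta r_k\le y_H-\beta r_{\dim H}+\beta.$$

Taking $H$ to be a leading vertex gives $y_F\le\beta(r_k+1)$.

Suppose that $v\notin F$ and $g_L(v)\le\beta$. The face $H=F\vee v$ has dimension at least $k+1$, and $y_H\le A\beta(r_k+2)$ by (5). Hence

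$$0\le y_F\le\beta\big(r_k+1+A(r_k+2)-r_{k+1}\big)=-\beta,$$

a contradiction. ∎

**Lemma 4.** *If $\|\ell_t\|\le G$ and $\beta\ge\Gamma+2G$, then*

$$W_\beta\big(Y(L_{t-1})+X_t\ell_t\big)+\psi_t\le W_\beta(Y(L_t)).$$

*Without the term $\psi_t$, the inequality holds for losses of any size.*

*Proof.* Coordinate $F$ of $Y(L_t)-Y(L_{t-1})-X_t\ell_t$ is $\mathcal B_{C_F}(L_t,L_{t-1})\ge0$. With $w=w_\beta(Y(L_t))$, we obtain

$$W_\beta(Y(L_t))\ge W_\beta\big(Y(L_{t-1})+X_t\ell_t\big)+\sum_Fw_F\,\mathcal B_{C_F}(L_t,L_{t-1}).$$

This proves the second claim. Under the stated bounds, every contender has gap at most $\Gamma+2G\le\beta$ at $L_t$. By Lemma 3 and (2), each divergence with $w_F>0$ is at least $\psi_t$. ∎

### 3.3 Negative Regret and Profit Bounds

**Theorem 5.** *Let $\psi$ be a local credit on a polytope $\mathcal K$. The following are equivalent.*

1. *The credit $\psi$ is attainable.*
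2. *Every face $F$ has a cost function $C_F$ with $\psi_F(u,u')\le\mathcal B_{C_F}(u',u)$ for all $u,u'$.*
3. *For all $\varepsilon\in(0,1)$ and $G>0$, some learner satisfies, for all $T$ and all losses of norm at most $G$,*
$$\mathrm{Reg}_T\le-(1-\varepsilon)\Psi_T+O\big(1+\sqrt{D_T}\big).$$
4. *For all $\varepsilon\in(0,1)$, $G>0$ and $\lambda\ge1$, there is an arbitrage-free market maker of depth $\lambda$ with worst-case loss $O(\lambda)$ that satisfies, for all $T$ and all trades of norm at most $G$,*
$$\mathrm{Profit}_T\ge(1-\varepsilon)\Psi_T-O(\lambda).$$

*The constants depend only on $\mathcal K,\Gamma,G,\varepsilon$. If the $C_F$ are centered, then 3 and 4 hold with $\varepsilon=0$, with constants that also depend on the points $m_F$.*

*Proof.* Lemma 2 shows that 1 implies 2.

Assume 2. For $\varepsilon>0$, replace $\psi$ by $(1-\varepsilon)\psi$ and $C_F$ by $(1-\varepsilon)C_F+\varepsilon\langle\cdot,\bar v_F\rangle$, where $\bar v_F$ is the average of the vertices of $F$. The new functions are centered at $(1-\varepsilon)\nabla C_F(0)+\varepsilon\bar v_F$, and $A$ then depends only on $\mathcal K$ and $\varepsilon$. So it suffices to treat centered functions with $\varepsilon=0$.

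*2 implies 3.* Run Algorithm 1. Since $\|X_ty\|^2\le n\|y\|^2$, Lemmas 1 and 4 give

$$\langle\ell_t,x_t\rangle+\psi_t\le W_{\beta_t}(Y(L_t))-W_{\beta_t}(Y(L_{t-1}))+\frac{n(D_t-D_{t-1})}{2\beta_t}.$$

As $\beta_t\ge\sqrt{D_t}$, the last terms sum to at most $n\sqrt{D_T}$. As $\beta_t$ is nondecreasing, the other terms on the right sum to at most $W_{\beta_T}(Y(L_T))-W_{\beta_1}(Y(0))$. By (6),

$$\mathrm{Reg}_T+\Psi_T\le(r_d+1)\big(\Gamma+2G+\sqrt{D_T}\big)+n\sqrt{D_T}.$$

*2 implies 4.* Take $\beta=\max\{\Gamma+2G,n\lambda\}$ and

$$P_t(p)=W_\beta(Y(L_{t-1}))-W_\beta\big(Y(L_{t-1})-X_tp\big).$$

This function is convex and $(n/\beta)$-smooth, and its gradients are convex combinations of the rows of $X_t$. It is therefore a payment function of depth $\lambda$. By Lemma 4,

$$P_t(p_t)\ge W_\beta(Y(L_{t-1}))-W_\beta(Y(L_t))+\psi_t\mathbf 1[\|p_t\|\le G].$$

Summing and using (6) proves both the loss bound and the profit bound. Over consecutive trades with total bundle $q$, each coordinate of $Y$ increases by at most $-\Phi(q)$, by (3). The same is then true of $W_\beta(Y)$, so these trades cost at least $\Phi(q)$.

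*3 or 4 implies 1.* Either statement gives, for each $\varepsilon>0$, a learner with $\mathrm{Reg}_T\le-(1-\varepsilon)\Psi_T+O_\varepsilon(\sqrt T)$. For 4, use (1) with $\lambda=\sqrt T$. Since $\mathrm{Reg}_T\ge-2GT$, the case $\varepsilon=1/2$ shows that $\Psi_T=O(T)$ uniformly. Now let $\varepsilon$ tend to zero slowly enough with $T$. ∎

**Remark 1.** Each trader faces a convex payment function, but the next quote may move against the last trade. This is unavoidable. Suppose that quotes always satisfy $\langle x_{t+1}-x_t,p_t\rangle\ge0$. Then a round trip $p,-p$ earns the maker at most $2\|p\|^2/\lambda$, which vanishes as the market deepens.

## 4 Changes of Leaders

### 4.1 Condition: Symmetry of the Faces

We return to a general compact convex set $\mathcal K$. The *Minkowski symmetry* of a compact convex set $F$ is

$$\mathrm{sym}(F)=\max\{c\in[0,1]:\ w-cF\subseteq F\text{ for some }w\in\mathbb R^d\}.$$

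It equals $1$ exactly for centrally symmetric sets. In dimension $k\ge1$ it is at least $1/k$, with equality for simplices [15]. Define

$$\sigma(\mathcal K)=\inf\{\mathrm{sym}(F):F\text{ is a face of }\mathcal K\}.$$

If $x\mapsto w-cx$ maps $F$ into itself, then its unique fixed point lies in $F$. By convexity, every face therefore has a point $m_F\in F$ with

$$(1+c)m_F-cF\subseteq F\qquad\text{for all }0\le c\le\sigma(\mathcal K).\tag{7}$$

Every segment from a point of $F$ to $m_F$ extends past $m_F$ within $F$, so $m_F$ lies in the relative interior.

**Lemma 6.** *Let $c>\sigma(\mathcal K)$ and $G>0$. There are random losses of norm at most $G$ on which every learner has $\mathbb E[\mathrm{Reg}_T+c\,\mathrm{Reg}_T(\mathrm{FTL})]=\Omega(T)$ for even $T$, however FTL breaks ties.*

*Proof.* Some face $F$, exposed by $\theta$, contains no translate of $-cF$. (If $c>1$, take $F=\mathcal K$.) Equivalently, no $w$ satisfies

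$$\langle\xi,w\rangle\ge h(\xi):=\min_{x\in F}\langle\xi,x\rangle+c\max_{x\in F}\langle\xi,x\rangle\qquad\text{for all }\xi.$$

The constraints for $\xi=\pm e_i$ confine $w$ to a compact set, so some finite subsystem is infeasible. By Farkas' lemma, there is a finitely supported random vector $\xi$ with $\mathbb E\xi=0$ and $\mathbb Eh(\xi)=\kappa>0$.

In each pair of rounds, draw a fresh $\xi$ and present $\rho\theta-\xi$ followed by $\rho\theta+\xi$. Then $\Phi(L_T)=T\rho\Phi(\theta)$. In the first round of a pair, both the learner and FTL have expected loss at least $\rho\Phi(\theta)$.

In the second round, FTL plays a minimizer $z$ of $\langle s\theta-\xi,\cdot\rangle$ for some $s>0$. Comparing $z$ with the points of $F$ gives $\langle\xi,z\rangle\ge\max_F\langle\xi,\cdot\rangle$. So FTL loses at least $\rho\Phi(\theta)+\max_F\langle\xi,\cdot\rangle$. The learner loses at least

$$\Phi(\rho\theta+\xi)=\rho\Phi(\theta)+\Phi_F(\xi)-o(1)\qquad(\rho\to\infty),$$

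where the expansion holds because the minimizers approach $F$. Fix $\rho$ so that the error is at most $\kappa/2$ on the support of $\xi$. Then $\mathbb E[\mathrm{Reg}_T+c\,\mathrm{Reg}_T(\mathrm{FTL})]\ge\kappa T/4$. Finally, scale the losses to have norm at most $G$. ∎

The matching learner needs no knowledge of the faces. It keeps separate learners for different recommendations, in the spirit of Blum and Mansour [4].

> **Algorithm 2: Learning Conditionally on the Leader.** Given an algorithm $z$:
> 1. Split the rounds into $\lceil T^{1/4}\rceil$ consecutive blocks of nearly equal length.
> 2. Partition $\mathcal K$ into $O(T^{1/4})$ cells of diameter at most $\delta_T=T^{-1/(4d)}$.
> 3. Keep one copy of online gradient descent for each pair of a block and a cell.
> 4. In round $t$, play and update the copy for the block of $t$ and the cell of $z_t$.

**Lemma 7.** *Let $z$ be deterministic, with $\max_{t\le T}g_{L_{t-1}}(z_t)=o(T)$ uniformly over sequences with $\|\ell_t\|\le G$. For every $c\in[0,\sigma(\mathcal K)]$, Algorithm 2 satisfies $\mathrm{Reg}_T\le-c\,\mathrm{Reg}_T(z)+o(T)$ uniformly over those sequences.*

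*Proof.* Gradient descent has regret $O(G\sqrt s)$ after $s$ rounds [26], and there are $O(\sqrt T)$ copies. By Cauchy–Schwarz, our loss exceeds that of any assignment of points of $\mathcal K$ to the copies by at most $O(T^{3/4})$.

Suppose that $\mathrm{Reg}_T+c\,\mathrm{Reg}_T(z)\ge\kappa T$, for some $\kappa>0$, on a sequence of instances with $T\to\infty$. Interpolate the paths $t/T\mapsto L_t/T$ linearly. They are $G$-Lipschitz, so along a subsequence they converge uniformly to a path $S:[0,1]\to\mathbb R^d$. Let $\phi=\Phi\circ S$, which is also $G$-Lipschitz. Let $F_\tau$ be the face exposed by $S(\tau)$, and let $m_\tau$ be its point from (7).

The function $s\mapsto\langle S(s),m_\tau\rangle-\phi(s)$ is nonnegative and vanishes at $\tau$. For almost every $\tau$, both $S$ and $\phi$ are differentiable at $\tau$, and this function then has derivative zero there.

Fix $\varepsilon>0$. By compactness, there is $\gamma_\tau>0$ such that every $x\in\mathcal K$ with $g_{S(\tau)}(x)\le\gamma_\tau$ is within $\varepsilon$ of $F_\tau$. For almost every $\tau$, all sufficiently short intervals $I=[\tau,\tau+h]$ satisfy

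$$2Gh<\gamma_\tau,\qquad\langle S(\tau+h)-S(\tau),m_\tau\rangle\le\phi(\tau+h)-\phi(\tau)+\varepsilon h.\tag{8}$$

By the Vitali covering theorem, we can fix finitely many disjoint such intervals in $[0,1]$, of total length at least $1-\varepsilon$.

Let $I=[\tau,\tau+h]$ be one of them. For large $T$ and $t/T\in I$,

$$g_{S(\tau)}(z_t)\le g_{L_{t-1}}(z_t)/T+2\|L_{t-1}/T-S(\tau)\|\le2Gh+o(1)\le\gamma_\tau.$$

So $z_t$ is within $\varepsilon$ of $F_\tau$. By (7), the point $(1+c)m_\tau-cz_t$ is within $\varepsilon$ of $\mathcal K$.

We now choose an assignment. For a block whose rescaled times lie in $I$ and a cell with representative point $\bar z$, use the projection of $(1+c)m_\tau-c\bar z$ onto $\mathcal K$. The point $u_t$ assigned in such a round satisfies

$$\langle\ell_t,u_t+cz_t\rangle\le(1+c)\langle\ell_t,m_\tau\rangle+G(\varepsilon+\delta_T).$$

Assign arbitrary points to the remaining blocks, which contain at most $\varepsilon T+o(T)$ rounds. Sum over all rounds. Uniform convergence, (8) and the Lipschitz property of $\phi$ give

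$$\frac1T\sum_t\langle\ell_t,u_t+cz_t\rangle\le(1+c)\phi(1)+O((1+G)\varepsilon)+o(1).$$

Since $\Phi(L_T)/T\to\phi(1)$, we get $\kappa\le O((1+G)\varepsilon)$. This is a contradiction for small $\varepsilon$. ∎

### 4.2 Exact Negative Regret Bounds

Lemmas 6 and 7 together prove the following.

**Theorem 8.** *Let $\mathcal K$ be any compact convex set with more than one point, let $G>0$ and $c\ge0$, and let FTL use any deterministic rule for ties. Some learner guarantees*

$$\mathrm{Reg}_T\le-c\,\mathrm{Reg}_T(\mathrm{FTL})+o(T)$$

*uniformly over sequences with $\|\ell_t\|\le G$ if and only if $c\le\sigma(\mathcal K)$.*

**Remark 2.** The rate $1/d$ is always available with an explicit remainder. Assume that $\mathcal K$ has nonempty interior. Let $y_t$ be the mean of the density proportional to $e^{-\eta\langle L_{t-1},x\rangle}$ on $\mathcal K$. For suitable $\eta$, its regret is $O(G\sqrt{dT\ln T})$ [5]. In polar coordinates about the leader $z_t$, the radial density on each chord is $r^{d-1}$ times a nonincreasing function. Its mean is thus at most $d/(d+1)$ of the chord's length. Averaging over chords shows that $x_t=y_t+(y_t-z_t)/d$ lies in $\mathcal K$. This learner has regret at most $-\mathrm{Reg}_T(\mathrm{FTL})/d+O(G\sqrt{dT\ln T})$.

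On polytopes, the credit of Theorem 8 is the largest scale-free function of the margins that can be attained.

**Theorem 9.** *Let $\mathcal K$ be a polytope, and let $f\ge0$ satisfy $f(sa,sb)=sf(a,b)$ for $s>0$. The credit $f(a_t,b_t)$ is attainable if and only if*

$$f(a,b)\le\sigma(\mathcal K)\,b\qquad\text{for all }a,b\ge0.$$

*In that case, statements 3 and 4 of Theorem 5 hold with $\varepsilon=0$.*

*Proof.* Write $\sigma=\sigma(\mathcal K)$. For sufficiency, let $z_F(u)$ be the leader of $F$ at $u$, and take

$$C_F(u)=(1+\sigma)\langle u,m_F\rangle-\sigma\Phi_F(u),\qquad\nabla C_F(u)=(1+\sigma)m_F-\sigma z_F(u).$$

By (7), this is a cost function on $F$. It is centered at $m_F$, and its divergence is $\sigma b$. Apply Theorem 5.

For necessity, fix $(a,b)\ne(0,0)$ and a face $F$ that is not a point. Let $C$ be its cost function from Lemma 2. Call a line *generic* if $F$ has a unique optimal vertex along it, except at finitely many breakpoints with exactly two. Three vertices are affinely independent, so they tie only on a subspace of codimension two. Hence the line through almost every pair of points is generic.

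Consider a breakpoint $p$ of a generic line $p+se$. Let $v$ lead for small $s>0$, and let $v'$ lead for small $s<0$. At $p$, the slope of $\Phi_F$ drops by $k=\langle e,v'-v\rangle>0$. The slope of $\chi(s)=C(p+se)$ rises by $j=\chi'_+(0)-\chi'_-(0)$.

For small $s>0$, the step from $p+sae$ to $p-sbe$ changes the leader from $v$ to $v'$, with margins $(ska,skb)$. If $a=0$ or $b=0$, we first orient $e$ so that the tie is broken accordingly. This affects neither $j$ nor $k$. Lemma 2 and right-continuity of $\chi'_+$ give

$$skf(a,b)\le\chi(-sb)-\chi(sa)+s(a+b)\chi'_+(sa)=sbj+o(s).$$

Thus $kf(a,b)\le bj$. This settles the case $b=0$.

For $b>0$, put $c=f(a,b)/b$. We have shown that $j\ge ck$ at every breakpoint. So $C+c\Phi_F$ is convex on every generic line, and by continuity it is convex on $\mathbb R^d$. Let $w$ be a subgradient of this function at $0$. By (3), for every $u$,

$$\max_{x\in w-cF}\langle u,x\rangle=\langle u,w\rangle-c\Phi_F(u)\le C(u)\le\max_{x\in F}\langle u,x\rangle.$$

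Hence $w-cF\subseteq F$. Comparing diameters gives $c\le1$, so $c\le\mathrm{sym}(F)$. Since $F$ was arbitrary, $c\le\sigma$. ∎

Taking $f(a,b)=ca$ shows that $\mathrm{Reg}_T\le c\,\mathrm{Reg}_T(\mathrm{BTL})+o(T)$ is impossible for every $c>0$. The next result, proved in Appendix A.1, identifies the parts of BTL's gain that can be collected.

**Theorem 10.** *Let $\mathcal K$ be a polytope, and let $f:[0,\infty)\to[0,\infty)$ be nondecreasing with $f(0)=0$. Some positive multiple of the credit $f(a_t)$ is attainable if and only if*

$$\int_0^\infty\frac{f(a)}{a^2}\,da<\infty.$$

For example, $a/(1+\ln^2a)$ passes this test, while $\min\{a,1\}$ fails it.

## 5 Expert Setting: Mirrored Multiplicative Updates

Algorithm 1 enumerates faces, and its constants can be large. On the simplex, changes of leaders can be exploited efficiently. Let there be $N\ge2$ experts, with $\ell_t,M_t\in[0,1]^N$. In this section $D_T=\sum_t\|\ell_t-M_t\|_\infty^2$. Let $z$ be any deterministic algorithm whose play $z_t$ is supported on experts with gap at most $\gamma$ at $L_{t-1}$. FTL has $\gamma=0$.

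> **Algorithm 3: Mirrored Multiplicative Updates.** In round $t$:
> 1. Set $\beta_t=\sqrt{(1+D_{t-1})/\ln N}$ and
> $$R_t(y)=\beta_t\sum_iy_i\ln(Ny_i)+(\gamma+1)\sum_i\max\{1/N-y_i,0\}.$$
> 2. Let $y_t$ minimize $\langle L_{t-1}+M_t,y\rangle+R_t(y)$ over the simplex.
> 3. Play $x_t=(Ny_t-z_t)/(N-1)$.

**Theorem 11.** *Algorithm 3 plays probability vectors and satisfies*

$$\mathrm{Reg}_T\le-\frac{\mathrm{Reg}_T(z)}{N-1}+4\sqrt{(1+D_T)\ln N}+2(\gamma+1).$$

*Proof.* Suppose that $y_{t,i}<1/N$ for some $i$ in the support of $z_t$. Choose $j$ with $y_{t,j}>1/N$. Moving a little mass from $j$ to $i$ raises the linear term at rate at most $\gamma+1$. It lowers the last term of $R_t$ at rate $\gamma+1$, and it strictly lowers the entropy term. This contradicts optimality. Hence $Ny_t\ge z_t$, and $x_t$ is a probability vector.

The functions $R_t$ are nonnegative, nondecreasing in $t$, and $\beta_t$-strongly convex in $\|\cdot\|_1$. Summing Lemma 1 as in Theorem 5 gives

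$$\mathrm{Reg}_T(y)\le\beta_T\ln N+\gamma+1+\sum_t\frac{D_t-D_{t-1}}{2\beta_t}\le2\sqrt{(1+D_T)\ln N}+\gamma+1.$$

Finally, $(N-1)\mathrm{Reg}_T=N\,\mathrm{Reg}_T(y)-\mathrm{Reg}_T(z)$. ∎

An expert is a *$\delta$-strong leader* when every other expert has gap at least $\delta$. There are *$k$ changes* if strong leaders exist at times $t_0<\dots<t_k\le T$ and consecutive ones differ. Nothing is required between these times.

**Corollary 12.** *For each $\delta>0$, some learner satisfies, on every sequence with $k$ changes of a $\delta$-strong leader,*

$$\mathrm{Reg}_T\le-\frac{\delta k}{N-1}+4\sqrt{(1+D_T)\ln N}+2(\delta+1).$$

*For $\delta\le1/2$, there are random losses with $k=T-1$ on which every learner has expected regret at least $-\delta k/(N-1)$.*

*Proof.* Let $z$ keep its expert until that expert's gap is at least $\delta$, and then move to a leader. After round $t_j$ it holds the strong leader, so it moves at least $k$ times. We have

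$$\mathrm{Reg}_T(z)=\sum_t\big(g_{L_t}(z_t)-g_{L_{t-1}}(z_t)\big)\ge\delta k,$$

because each holding period starts at gap $0$, and each completed period ends at gap at least $\delta$. Apply Theorem 11 with $\gamma=\delta$.

For the lower bound, let $i_1$ be uniform, and let $i_t$ be uniform among the experts other than $i_{t-1}$. Put $L_t=\delta(t\mathbf 1-e_{i_t})$ for $t\ge1$. The losses lie in $[0,2\delta]^N$, and the strong leader changes in every round after the first. Every learner has expected loss at least $\delta(1-\frac1{N-1})$ per round, while the best expert loses $\delta(T-1)$ in total. ∎

## 6 Numerical Values of the Optimal Rate

Table 1 lists exact values, derived in Appendix A.2. The $\ell_1$ ball shows why faces matter: it is centrally symmetric, yet its rate is small. Among polytopes, the full rate $1$ characterizes zonotopes, the Minkowski sums of segments.

Table 1: Optimal negative regret per unit of FTL's regret

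| Decision set | $\sigma(\mathcal K)$ |
|---|---|
| Simplex ($N$ experts or outcomes) | $1/(N-1)$ |
| $\ell_1$ ball in $\mathbb R^d$, $d\ge2$ | $1/(d-1)$ |
| $N\times N$ density matrices | $1/(N-1)$ |
| Cube, permutahedron, any zonotope | $1$ |
| $\ell_p$ ball, $1<p<\infty$ | $1$ |

## 7 Conclusions and Future Work

For local credits on polytopes, the question of [7] has an exact answer. A credit can be turned into negative regret, or into profit in a deep market, when a Bregman divergence bounds it on every face, and only then. For changes of leaders on any compact convex set, the optimal rate is set by the least symmetric faces.

Several questions remain. Theorem 5 does not cover credits with memory, such as those describing the long runs of dominant experts in Section 4 of [7]. We do not know whether $\varepsilon=0$ is always possible in statements 3 and 4. Lemma 7 gives no explicit rate for its remainder. It is also open when the faces of a combinatorial polytope can be combined in polynomial time.

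## A.1 Proof of Theorem 10

*Necessity.* Suppose that $cf(a_t)$ is attainable, with $c>0$. Take an edge $[v,v']$ on which $v'$ wins ties, and choose $e$ with $\langle e,v'-v\rangle=1$. Let $C$ be the cost function of this edge from Lemma 2, and put $\chi(s)=C(se)$.

The step from $ae$ to $0$ makes $v'$ the leader after it trailed by $a$. So, for almost every $a>0$,

$$cf(a)\le a\chi'(a)-\chi(a)=a^2\,\big(\chi(a)/a\big)'.$$

The function $\chi(a)/a$ is nondecreasing. Its values lie in $[\langle e,v\rangle,\langle e,v'\rangle]$, an interval of length $1$. Hence $c\int_0^\infty f(a)a^{-2}\,da\le1$.

*Sufficiency.* Let $N$ be the number of vertices of $\mathcal K$, and write $\sigma=\sigma(\mathcal K)$. Fix a face $F$ with vertex set $V$. For $\delta>0$, put $\eta=\ln(2N)/\delta$ and

$$C^\delta(u)=(1+\sigma)\langle u,m_F\rangle+\frac\sigma\eta\ln\Big(\frac1{|V|}\sum_{v\in V}e^{-\eta\langle u,v\rangle}\Big).$$

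By (7), this is a cost function on $F$. Its divergence is $(\sigma/\eta)\,\mathrm{KL}(\pi_u\|\pi_{u'})$, where $\pi_u(v)$ is proportional to $e^{-\eta\langle u,v\rangle}$.

Suppose that the leader at $u'$ trailed by $a\ge\delta$ at $u$. Its mass is at most $1/(2N)$ under $\pi_u$ and at least $1/N$ under $\pi_{u'}$. Pinsker's inequality therefore gives

$$\mathcal B_{C^\delta}(u',u)\ge c_0\,\delta\,\mathbf 1[a\ge\delta],\qquad c_0=\frac{\sigma}{2N^2\ln(2N)}.$$

For $k\in\mathbb Z$, let $\omega_k=2^{-k}f(2^{k+1})$. Monotonicity of $f$ gives

$$f(a)\le\sum_k\omega_k2^k\mathbf 1[a\ge2^k],\qquad\omega:=\sum_k\omega_k\le4\int_0^\infty\frac{f(a)}{a^2}\,da.$$

If $\omega=0$, then $f=0$ and any no-regret learner suffices. Otherwise, $\sum_k(\omega_k/\omega)C^{2^k}$ is a cost function on $F$ whose divergence is at least $(c_0/\omega)f(a)$. The constant does not depend on $F$, so Theorem 5 applies. ∎

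## A.2 Derivation of Table 1

All faces of a simplex are simplices. So are the proper faces of the $\ell_1$ ball, whose largest dimension is $d-1$. An $\ell_p$ ball with $1<p<\infty$ is centrally symmetric, and its proper faces are points. A polytope is a zonotope if and only if all its faces are centrally symmetric [23, Section 3.5].

A face of the set of density matrices consists of those supported on a fixed subspace. Let that subspace have dimension $k\ge2$, and let $I$ be the identity on it. The inclusion $w-cF\subseteq F$ requires $w\succeq cI$ and $\mathrm{tr}\,w=1+c$, so $c\le1/(k-1)$. The choice $w=I/(k-1)$ attains this value. The minimum over faces occurs at $k=N$.
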